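\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Win}{\llbracket\varphi\rrbracket}
\newcommand{\Solve}{\mathbf{Solve}}
\newcommand{\Jump}{\mathbf{Jump}}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title[Mode-target games in subquadratically many steps]{Mode-Target Games:\\ Subquadratically many symbolic steps with logarithmically many registers per target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balkan, Vardi and Tabuada introduced Mode-Target (MT) games and computed their winning set in $O(\sum_i t_in^2)$ symbolic steps, for $n$ states and $t_i$ targets in mode $i$. We give a deterministic algorithm that takes $\tO(t\,n^{19/10})$ steps, where $t=\max_i t_i$, and stores only $O(t\log n)$ sets and integers besides its input. Every instruction is counted, whether symbolic or not. The unit-cost operations on sets of states are Boolean operations, predecessors, successors and cardinality. If sets of edges may be manipulated as well, the bound becomes $\tO(t\,n^{9/5})$. In these two models we obtain the same exponents of $n$ for GR(1) games, and the exponents $5/3$ and $3/2$ for generalized B\"uchi games.
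\end{abstract}

\maketitle

\section{Introduction}

The game graphs that arise in correct-by-design control are often too large to be listed. Synthesis tools therefore work symbolically: they store sets of states, for instance as binary decision diagrams, and operate on a whole set at a time. The cost of such an algorithm is measured by the number of operations it performs and the number of sets it stores.

Balkan, Vardi and Tabuada \cite{BVT} proposed Mode-Target (MT) specifications, which ask that a system that settles in a mode also settle in one of the targets of that mode. They showed that the winning set of an MT game with $n$ states, and $t_i$ targets in mode $i$, can be found with $O(\sum_i t_in^2)$ predecessor computations. Like the algorithm for Generalized Reactivity (1), or GR(1), games \cite{GR1}, theirs evaluates three nested fixed points by the method of Browne et al.\ \cite{Browne}, which here keeps $O(\sum_i t_in)$ intermediate sets.

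The factor $n^2$ is already present for B\"uchi and co-B\"uchi games, which correspond to one mode with one target. Later symbolic algorithms for parity games \cite{CDHL17,CDHS18} reduce the space and the dependence on the number of priorities, but they do not go below $n^2$ steps, and $O(n^2)$ is still the bound quoted for B\"uchi games \cite{DHHP}. Indeed, $\Omega(n^2/\log n)$ evaluations are necessary for two alternating fixed points of a function given as a black box \cite{Parys}. A subquadratic symbolic algorithm is known for end components of Markov decision processes, with $\tO(n^{2-\epsilon})$ operations and $\tO(n^\epsilon)$ sets for $0<\epsilon\le 1/2$ \cite{CDHS21}. On explicitly given graphs, the algorithms of \cite{CDHL16} take time quadratic in $n$ for generalized B\"uchi games and of order $n^{2.5}$ for GR(1) games.

Some care is needed in saying what counts as an improvement. As Jha and Chalasani point out \cite{JC}, $2n+2$ predecessor computations reveal the entire graph, after which the game can be solved explicitly. More generally, if ordinary computation and memory are free, then symbolic operations can be saved by copying parts of the graph into that memory. We therefore count every instruction and every register.

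Our contributions are the following, where $t=\max_i t_i$ and $\tO$ hides factors polylogarithmic in $n$.
\begin{itemize}
\item We compute the winning set of any MT game in $\tO(t\,n^{19/10})$ steps with $O(t\log n)$ registers, each holding a set of states or an integer (Theorem~\ref{thm:main}). Compared with \cite{BVT}, the exponent of $n$ is smaller, the number of modes has disappeared from the bound, and the memory is logarithmic in $n$ instead of linear. We use two standard set operations that \cite{BVT} does not need: successors and cardinality.
\item When registers may also hold sets of edges, as in \cite{CDHS21}, the same algorithm takes $\tO(t\,n^{9/5})$ steps.
\item In the same two models we obtain the exponents $19/10$ and $9/5$ for GR(1) games, and $5/3$ and $3/2$ for generalized B\"uchi games (Theorem~\ref{thm:gr1}). We know of no earlier algorithm, even for B\"uchi games, that combines $O(n^{2-\epsilon})$ steps for a fixed $\epsilon>0$ with polylogarithmically many registers.
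\end{itemize}

Several ingredients come from earlier work. Treating small and large dominions separately is due to Jurdzi\'nski, Paterson and Zwick \cite{JPZ}. Doubling the size bound, and the observation that a dominion with a small attractor has few relevant edges, are from Chatterjee and Henzinger \cite{CH}; see also \cite{CDHL16}. Our ranks are coarse lower bounds on a progress measure \cite{Jur}, encoded in logarithmically many sets as in \cite{CDHS18}. Raising a whole set of states to the rank of its exits is used in \cite{BDM,DKZ}. We do this by bisection on thresholds, in the manner of \cite{Tarjan}. Separating a few items by residues modulo primes is a device from group testing \cite{EGH}. What we add is a way to lift all ranks simultaneously with few set operations, and a rule that lets a state take part in the acceleration only as often as its rank has grown. Together they find a small dominion in at most as many rounds as it has states.

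Section~\ref{sec:prelim} fixes the models of computation and Section~\ref{sec:mt} recalls MT games. The algorithm is developed in Section~\ref{sec:solve} and carried over to GR(1) games in Section~\ref{sec:gr1}. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Games}
A \emph{game graph} $G$ has a set $V=V_0\cup V_1$ of $n\ge2$ states, partitioned between players $0$ and $1$, and a set of edges $E\subseteq V\times V$. Every state has a successor. A play is an infinite path, in which the owner of the current state chooses the next one. We identify an atomic proposition with the set of states where it holds. A play satisfies $\Diamond\square X$ if it eventually stays in $X$, and $\square\Diamond X$ if it visits $X$ infinitely often. The \emph{winning set} $\Win$ of a game $(G,\varphi)$ consists of the states from which player $0$ has a strategy all of whose plays satisfy $\varphi$.

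Let $\pre(X)$ and $\post(X)$ be the sets of states with an edge into $X$ and from $X$, respectively. For a player $p$ with opponent $\bar p=1-p$, put
\[
\Pre_p(X)=\bigl(V_p\cap\pre(X)\bigr)\cup\bigl(V_{\bar p}\setminus\pre(V\setminus X)\bigr).
\]
Then $V\setminus\Pre_p(X)=\Pre_{\bar p}(V\setminus X)$. In particular, $\Pre_p(X)$ and $\Pre_{\bar p}(Y)$ are disjoint whenever $X$ and $Y$ are. The operator of \cite{BVT} is $\Pre_0$. Each of $\pre$, $\Pre_0$, $\Pre_1$ can be computed from any other with $O(1)$ operations.

\subsection{Symbolic Algorithms}
An algorithm is a deterministic program with two kinds of \emph{registers}. An integer register holds a number whose length is logarithmic in $n$ and in the size of the formula. A set register holds a subset of $V$. The read-only input consists of $n$, $V_0$, $V_1$ and the sets that occur in the formula. A \emph{step} is either an ordinary instruction on integers or a set operation.
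\begin{itemize}
\item In the \emph{state-set model} the set operations are $X\cup Y$, $X\cap Y$, $X\setminus Y$, the test $X=Y$, $\pre(X)$, $\post(X)$ and $|X|$.
\item In the \emph{edge-set model} a set register may also hold a subset of $V\times V$. The set $E$ is available, as are Boolean operations on such sets, products $X\times Y$ of sets of states, and $\pre$ with respect to a stored set of edges.
\end{itemize}
All these operations belong to the model of \cite{CDHS21}. To treat both models at once, we put
\[
\eta=\begin{cases}1&\text{in the state-set model,}\\0&\text{in the edge-set model,}\end{cases}
\qquad\quad \gamma=\frac1{2+\eta}.
\]

A function from $V$ to integers of $O(\log n)$ bits is stored as $O(\log n)$ sets, one for each bit. School arithmetic on these sets performs pointwise addition, comparison, reduction modulo an integer, and assignment of a constant on a given set, in $\tO(1)$ steps and $O(\log n)$ registers. The minimum of the function on a nonempty set is found within the same bounds, starting from the most significant bit.

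\section{Mode-Target Games}\label{sec:mt}

A typical application in \cite{BVT} is adaptive cruise control. It has a speed mode and a time-gap mode, each with a band in which the controlled quantity should settle if the mode persists. The general form is as follows.

\begin{definition}[Mode-Target Game \cite{BVT}]
An \emph{MT game} is a game $(G,\varphi)$ with
\[
\varphi=\bigwedge_{i=1}^m\Bigl(\Diamond\square M_i\implies\bigvee_{j=1}^{t_i}\Diamond\square T_{i,j}\Bigr),
\]
where the \emph{modes} $M_1,\dots,M_m$ are pairwise disjoint.
\end{definition}

The modes need not cover $V$. An empty mode contributes a true conjunct, so we assume that there are none; thus $m\le n$. Let $t=\max_it_i\ge1$. As in the GR(1) embedding of \cite{BVT}, put $T_{i,j}=\varnothing$ for $j>t_i$ and
\[
B_j=V\setminus\bigcup_{i=1}^m(M_i\cap T_{i,j}),\qquad 1\le j\le t.
\]
These sets are computed in $O(tn)$ steps. Since $M_i\cap B_j=M_i\setminus T_{i,j}$, we have:
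\begin{quote}
\textbf{(V)} A play violates $\varphi$ if and only if it eventually stays in some $M_i$ and visits each of $B_1,\dots,B_t$ infinitely often.
\end{quote}

\section{Solving Mode-Target Games}\label{sec:solve}

\subsection{Decomposition of the Winning Set}
We need two kinds of regions: those in which player $1$ can keep visiting every $B_j$, and those in which player $0$ can simply stay. A common notation covers both. Put
\[
\cB_1=\{B_1,\dots,B_t\},\qquad \cB_0=\{V\}.
\]
For a player $p$, a set $B\in\cB_p$, and disjoint sets $X,Q\subseteq V$, define
\begin{align*}
A_{p,B}^0(X,Q)&=Q\cup\bigl(X\cap B\cap\Pre_p(X\cup Q)\bigr),\\
A_{p,B}^{s+1}(X,Q)&=A_{p,B}^s(X,Q)\cup\bigl(X\cap\Pre_p(A_{p,B}^s(X,Q))\bigr).
\end{align*}
This chain reaches its limit $A_{p,B}(X,Q)$ by $s=|X|$. We abbreviate $A^s_{1,B_j}$ and $A_{1,B_j}$ to $A^s_j$ and $A_j$.

\begin{definition}[Dominion]
A set $D$ disjoint from $Q$ is a \emph{$p$-dominion with exit $Q$} if $D\subseteq A_{p,B}(D,Q)$ for all $B\in\cB_p$.
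\end{definition}

Every $p$-dominion satisfies $D\subseteq\Pre_p(D\cup Q)$. For $p=0$ this condition is also sufficient, and it says that $D\subseteq A^0_{0,V}(D,Q)$. The dual notion is a progress measure for the opponent.

\begin{definition}[Layering]
A \emph{layering of $Z$ over $M$ against $p$}, of height $R$, is a chain $Z\setminus M=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_R=Z$ such that for every $\ell<R$ there is $B\in\cB_p$ with
\begin{equation}\label{eq:layer}
Z_{\ell+1}\setminus Z_\ell\subseteq\Pre_{\bar p}(Z_\ell)\cup\bigl(\Pre_{\bar p}(Z_{\ell+1})\setminus B\bigr).
\end{equation}
We put $Z_\ell=Z$ for $\ell>R$, so that \eqref{eq:layer} holds trivially for $\ell\ge R$.
\end{definition}

Call a set $W$ \emph{final} if $\Pre_1(W)\subseteq W$ and no $M_i$ contains a nonempty $1$-dominion with exit $W$. The next lemma restates, from the side of player $1$, the fixed-point characterization of \cite{BVT}.

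\begin{lemma}\label{lem:decomp}
Let $(G,\varphi)$ be an MT game and $W\subseteq V$.
\begin{enumerate}
\item If $W$ is disjoint from $\Win$, then so are $\Pre_1(W)$ and every $1$-dominion $D\subseteq M_i$ with exit $W$. In particular, $V\setminus\Win$ is final.
\item If $W$ is final, then $V\setminus W$ has a layering of height $n$ against player $1$ over each $M_i$, and $V\setminus W\subseteq\Win$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix~\ref{app:decomp}.\end{proof}

It therefore suffices to enlarge $W$, starting from $\varnothing$, by predecessors and dominions until it is final.

\begin{definition}[Solver]
A \emph{$d$-solver} for player $p$ takes disjoint sets $X,Q$. It returns a $p$-dominion $U\subseteq X$ with exit $Q$ that contains every $p$-dominion $D\subseteq X$ with exit $Q$ and $|D|\le d$. It has \emph{rate} $\sigma\ge1$ if it takes at most $\sigma|X|$ steps when $X\ne\varnothing$, and $O(1)$ steps otherwise.
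\end{definition}

For player $0$, iterating $X\gets X\cap\Pre_0(X\cup Q)$ until it stabilizes is a $d$-solver of rate $O(1)$ for every $d$. For player $1$, iterating $X\gets X\cap\bigcap_jA_j^d(X,Q)$ is a $d$-solver of rate $O(td)$, by monotonicity (Lemma~\ref{lem:mono}). This already removes the number of modes from the bound of \cite{BVT}.

\begin{proposition}\label{prop:basic}
The winning set of an MT game can be computed in $O(tn^2)$ steps, with $O(1)$ registers besides $B_1,\dots,B_t$, and without the operations $\post(X)$ and $|X|$.
\end{proposition}

\begin{proof}
Start with $W=\varnothing$. Close $W$ under $\Pre_1$, and for $d=1,2,4,\dots$ apply the above $d$-solver to each pair $(M_i\setminus W,W)$. If a result is nonempty, add it to $W$ and repeat. If all results are empty for some $d\ge n$, then $W$ is final, and $V\setminus W=\Win$ by Lemma~\ref{lem:decomp}. A search that ends at $d$ costs $O(tnd)$ steps. Unless it is the last search, it adds more than $d/2$ states. The closures cost $O(n)$ steps in total.
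\end{proof}

Two things keep this algorithm quadratic. There may be many small dominions, each of which costs a global search, and the rate of the solver is linear in $d$. One data structure deals with both.

\subsection{Detection of Small Dominions}\label{sec:table}
A \emph{rank table} is specified by a player $p$, pairwise disjoint \emph{zones} $M_1,\dots,M_m$ with $m\le n$, integers $1\le k\le R\le n$, and a $k$-solver for $p$. In this subsection the zones need not be the modes. Let $H=\lceil R/k\rceil$. The table stores the zone index of each state, which is $0$ outside the zones, and two functions
\[
\rho,c:V\to\{0,\dots,H\},
\]
both initially $0$. We call $\rho(v)$ the \emph{rank} of $v$. One unit of rank will stand for $k$ layers of a layering. The counter $c(v)$ records how many units $v$ has spent. We write
\begin{align*}
W&=\{v\mid\rho(v)=H\},& Q_{i,\ell}&=W\cup\{v\in M_i\mid\rho(v)\ge\ell\}\quad(\ell\le H),\\
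L&=\textstyle\bigcup_iM_i\setminus W,& C_{i,\ell}&=\{v\in M_i\mid\rho(v)=\ell\}\quad(\ell<H).
\end{align*}
These sets always refer to the current ranks. The states in $L$ are \emph{live}, and the sets $C_{i,\ell}$ are the \emph{cells}. To \emph{insert} a set means to give all its states rank $H$. A \emph{small dominion} is a $p$-dominion $D$ with exit $W$ that lies in one zone and satisfies
\begin{equation}\label{eq:small}
\bigl|D\cup(L\cap V_p\cap\pre(D))\bigr|\le k.
\end{equation}

We want to compute a predecessor set in every cell at once, with the higher cells of the same zone acting as exits. A single application of $\Pre_p$ cannot do this, because of the edges between cells. The following approximation is sufficient.

\begin{lemma}\label{lem:parallel}
Fix the ranks. After $\tO(k^{2\eta})$ steps of preparation, one can evaluate in $\tO(k^\eta)$ steps a map $F:2^V\to2^L$ with the following property. For every $X\subseteq V$ and every cell $C=C_{i,\ell}$, with $Y=Q_{i,\ell+1}\cup(X\cap C)$,
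\begin{align}
C\cap F(X)&\subseteq\Pre_p(Y),\label{eq:upper}\\
C\cap F(X)&\supseteq C\cap D\cap\Pre_p\bigl(Y\cap(D\cup W)\bigr)\quad\text{for every small dominion $D$.}\label{eq:lower}
\end{align}
Preparation and evaluation use $O(\log n)$ registers.
\end{lemma}

\begin{proof}See Appendix~\ref{app:parallel}.\end{proof}

In the edge-set model one simply sorts the edges by the cells they join. In the state-set model we group the cells by residues modulo a few primes and process one group at a time. By \eqref{eq:small}, a state of a small dominion has to be separated from at most $k$ cells, so primes of size $\tO(k)$ suffice.

Let $\delta=k$ if $p=1$, and $\delta=0$ if $p=0$. A \emph{round} of the table has three parts.

\begin{enumerate}
\item[\textbf{(R1)}] \emph{Sweep.} Prepare $F$ and set $X\gets L$. Repeat the following $k$ times.
\begin{itemize}
\item For each $B\in\cB_p$, set $Y_B\gets X\cap B\cap F(X)$, and then perform $\delta$ times the update $Y_B\gets Y_B\cup(X\cap F(Y_B))$.
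\item Set $X\gets\bigcap_BY_B$.
\end{itemize}
Finally, add $1$ to $\rho$ on $X$.
\item[\textbf{(R2)}] \emph{Selection.} Set $S\gets\{v\in L\mid c(v)<\rho(v)\}$, and add $1$ to $c$ on $S$.
\item[\textbf{(R3)}] \emph{Jumps.} For every zone $M_i$ that meets $S$, call $\Jump_i(S\cap M_i,0,H)$.
\end{enumerate}

The procedure $\Jump_i(X,\alpha,\beta)$ is always called with all ranks on $X$ in $[\alpha,\beta]$. It returns at once if $X=\varnothing$ or $\alpha=\beta$. Otherwise, with $h=\lceil(\alpha+\beta)/2\rceil$, it does the following.
\begin{itemize}
\item Apply the solver to $(X\setminus Q_{i,h},\,Q_{i,h})$, and give rank $h$ to the states returned.
\item Split $X$ into the set $X^+$ of states that now have rank at least $h$, and the rest $X^-$.
\item Call $\Jump_i(X^+,h,\beta)$ and $\Jump_i(X^-,\alpha,h-1)$.
\end{itemize}

\begin{theorem}\label{thm:table}
Consider any sequence of rounds of a rank table whose solver has rate $\sigma$, with arbitrary insertions before and between the rounds.
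\begin{enumerate}
\item Suppose that $Z$ has a layering of height $R$ against $p$ over each zone, and that no state of $Z$ is inserted. Then $W\cap Z=\varnothing$ throughout.
\item If $D$ is a small dominion at the start of a round, then $D\subseteq W$ after $|D|$ rounds, counting that one.
\item Parts \textbf{(R1)} and \textbf{(R2)} of a round take $\tO(k^{1+\eta})$ steps if $p=0$, and $\tO(tk^{2+\eta})$ steps if $p=1$. Part \textbf{(R3)} takes $\tO(\sigma\frac Rk\sum_i|M_i|)$ steps over all rounds together, plus $O(1)$ per round.
\end{enumerate}
Apart from its solver, the table uses $O(\log n)$ registers.
\end{theorem}

\begin{proof}See Appendix~\ref{app:table}.\end{proof}

The selection rule serves two purposes. No state is selected more than $H$ times, which bounds the cost of the jumps. On the other hand, every sweep raises the least rank in a small dominion $D$. A state that has once had this least rank therefore earns rank as fast as it spends it, and stays selected. The jumps lift the selected part of $D$ to the least rank of the unselected part, so each round brings in a new state of $D$.

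\subsection{Computation of Dominions of Bounded Size}
We first use rank tables for player $0$ to build a faster solver for player $1$. It shrinks a candidate set $U$ by discarding regions in which player $0$ can avoid some $B_j$.

The procedure $\Solve(X,Q,d)$ returns $\varnothing$ if $X=\varnothing$. Otherwise it replaces $d$ by $\min(d,|X|)$, and sets $k=\lceil d^\gamma\rceil$ and $U\gets X$. It creates $t$ tables for player $0$, with parameters $k$ and $R=d$ and with the solver of rate $O(1)$. Table $j$ has the single zone $X\setminus B_j$. It then repeats the following \emph{phase}.
\begin{enumerate}
\item[\textbf{(S1)}] Repeat $U\gets U\cap\Pre_1(U\cup Q)$ until $U$ is stable. Set $U_0\gets U$.
\item[\textbf{(S2)}] For $r=1,\dots,k$, do the following. In each table insert $V\setminus(U\cup Q)$ and run one round. Remove from $U$ the sets $W$ of all the tables. If $|U_0\setminus U|\ge r$, end the phase.
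\item[\textbf{(S3)}] If $U_0\subseteq A_j^{2d}(U_0,Q)$ for all $j$, return $U_0$. Otherwise take a $j$ for which this fails, set $U\gets U\cap A_j^d(U_0,Q)$, and then set $U\gets U\cap\Pre_1(U\cup Q)$.
\end{enumerate}

\begin{proposition}\label{prop:solve}
$\Solve(\cdot,\cdot,d)$ is a $d$-solver for player $1$ of rate $\tO(t\,d^{1-\gamma})$. It uses $O(t\log n)$ registers.
\end{proposition}

\begin{proof}See Appendix~\ref{app:solve}.\end{proof}

Note that \textbf{(S3)} examines the saved set $U_0$ and not the current set $U$. Reaching \textbf{(S3)} shows, in hindsight, that no table had a nonempty small dominion in $U_0$. This is why the step either stops or removes many states.

\subsection{Computation of the Winning Set}
The algorithm \textbf{Fast-MT} uses one rank table for player $1$. Its zones are the modes, $R=n$, its solver is $\Solve(\cdot,\cdot,k)$, and
\[
k=\begin{cases}\lceil n^{3/10}\rceil&\text{in the state-set model,}\\ \lceil n^{2/5}\rceil&\text{in the edge-set model.}\end{cases}
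\]
It repeats the following phase.
\begin{enumerate}
\item[\textbf{(M1)}] Insert $\Pre_1(W)$ until $W$ is stable. Set $W_0\gets W$.
\item[\textbf{(M2)}] For $r=1,\dots,k$, run one round, and end the phase if $|W\setminus W_0|\ge r$.
\item[\textbf{(M3)}] For $d=k,2k,4k,\dots$, compute $\Solve(M_i\setminus W_0,W_0,d)$ for $i=1,\dots,m$. As soon as a result is nonempty, insert it, then insert $\Pre_1(W)$, and end the phase. If all $m$ results are empty and $d\ge n$, return $V\setminus W_0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
The algorithm \textbf{Fast-MT} computes the winning set of an MT game with $n$ states and at most $t$ targets per mode. It takes $\tO(t\,n^{19/10})$ steps in the state-set model and $\tO(t\,n^{9/5})$ steps in the edge-set model. In both it uses $O(t\log n)$ registers.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:decomp}, $\Win$ has a layering of height $n$ against player $1$ over each mode. By induction along the execution, $W$ stays disjoint from $\Win$: insertions preserve this by Lemma~\ref{lem:decomp}(1), and rounds by Theorem~\ref{thm:table}(1). When the algorithm returns, $W_0$ is final, so $V\setminus W_0=\Win$ by Lemma~\ref{lem:decomp}(2).

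Suppose that a phase ends in \textbf{(M3)} with a nonempty result $D$ at the value $d$. We claim that then
\begin{equation}\label{eq:gain}
|W\setminus W_0|>\max(k,d/2).
\end{equation}
If $d\ge2k$, the solver returned $\varnothing$ on the same sets at the value $d/2$, so $|D|>d/2\ge k$. Now let $d=k$. If $D$ had been small at the start of \textbf{(M2)}, then by Theorem~\ref{thm:table}(2) the phase would have ended at some $r\le|D|\le k$. Hence \eqref{eq:small} failed at that time. The set in \eqref{eq:small} is disjoint from $W_0$, and \textbf{(M3)} inserts all of it. This proves \eqref{eq:gain}.

Thus every phase but the last adds to $W$ at least as many states as it runs rounds. The algorithm therefore terminates, after at most $n+k\le2n$ rounds. Initialization and \textbf{(M1)} cost $\tO(tn)$ steps in total. By Theorem~\ref{thm:table}(3) and Proposition~\ref{prop:solve}, the rounds cost
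\[
\tO\Bigl(n\cdot tk^{2+\eta}+tk^{1-\gamma}\cdot\frac nk\cdot n\Bigr)=\tO\bigl(tnk^{2+\eta}+tn^2k^{-\gamma}\bigr).
\]
Since the modes are disjoint, an execution of \textbf{(M3)} that ends at $d$ costs $\tO(tn\,d^{1-\gamma})$ steps, and $d^{1-\gamma}\le dk^{-\gamma}$. These values $d$ sum to at most $4n$: the last is below $2n$, and the others sum to at most $2n$ by \eqref{eq:gain}. So \textbf{(M3)} costs $\tO(tn^2k^{-\gamma})$ steps in total.

For $\eta=1$ and $\gamma=1/3$, both $nk^{2+\eta}$ and $n^2k^{-\gamma}$ are $O(n^{19/10})$. For $\eta=0$ and $\gamma=1/2$, both are $O(n^{9/5})$. The memory holds the sets $B_j$, one table, and at most one call of $\Solve$.
\end{proof}

\section{Solving GR(1) Games}\label{sec:gr1}

In \cite{BVT}, MT games and GR(1) games are treated as two instances of one decomposition. Our algorithm extends in the same way. A GR(1) formula with $t\ge1$ assumptions and $m\ge1$ guarantees has the form
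\[
\varphi=\bigwedge_{j=1}^t\square\Diamond a_j\implies\bigwedge_{i=1}^m\square\Diamond g_i.
\]
With $B_j=a_j$ and $M_i=V\setminus g_i$, property \textbf{(V)} holds again. The sets $M_i$ may now overlap, so each needs a table of its own.

\begin{theorem}\label{thm:gr1}
Winning sets can be computed within the following bounds, where a generalized B\"uchi game has the winning condition $\bigwedge_{j=1}^t\square\Diamond B_j$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Game & State-set steps & Edge-set steps & Registers\\ \hline
GR(1) & $\tO(mt\,n^{19/10})$ & $\tO(mt\,n^{9/5})$ & $O((m+t)\log n)$\\
Generalized B\"uchi & $\tO(t\,n^{5/3})$ & $\tO(t\,n^{3/2})$ & $O(t\log n)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}See Appendix~\ref{app:gr1}.\end{proof}

The corresponding bounds for the fixed-point algorithms are $O(mtn^2)$ \cite{GR1} and $O(tn^2)$. Solving an MT game through its GR(1) embedding and Theorem~\ref{thm:gr1} would lose a factor $m$ against Theorem~\ref{thm:main}.

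\section{Conclusions}\label{sec:concl}

In both symbolic models, the winning set of an MT game can be computed in a number of steps that is subquadratic in the number of states and independent of the number of modes, with $O(t\log n)$ registers. Like the complexity theorem of \cite{BVT}, our bounds concern the winning set. We have not shown that a controller can be extracted within the same bounds. They also charge one unit per set operation, so they do not predict the sizes of decision diagrams, and we have run no experiments. We do not know the optimal exponents, or whether successor computations can be avoided.

\appendix

\section{Preliminary Lemmas}

In this appendix the player $p$ is fixed. Dominions are $p$-dominions and layerings are against $p$.

\begin{lemma}\label{lem:mono}
\leavevmode
\begin{enumerate}
\item Let $(X,Q)$ and $(X',Q')$ be pairs of disjoint sets with $Q\subseteq Q'$ and $X\subseteq X'\cup Q'$. Then $A^s_{p,B}(X,Q)\subseteq A^s_{p,B}(X',Q')$ for all $s$ and $B$.
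\item If $D$ is a dominion with exit $Q$, and $Q\subseteq Q'$, then $D\setminus Q'$ is a dominion with exit $Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows by induction on $s$. A state of $X$ either lies in $Q'$, and hence in every $A^s_{p,B}(X',Q')$, or it lies in $X'$, and then the monotonicity of $\Pre_p$ applies. For (2), take $X=D$ and $X'=D\setminus Q'$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $(Z_\ell)$ be a layering over $M$, and let $X\subseteq M$ be disjoint from $Q$.
\begin{enumerate}
\item If $X\cap Z_\ell=\varnothing$ and $Q\cap Z_{\ell+1}=\varnothing$, then $A_{p,B}(X,Q)\cap Z_{\ell+1}=\varnothing$ for some $B\in\cB_p$.
\item If $X$ is a dominion with exit $Q$, and $Q\cap Z_\ell=\varnothing$, then $X\cap Z_\ell=\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $B$ as in \eqref{eq:layer}. Every $v\in X\cap Z_{\ell+1}$ lies outside $Z_\ell$. Hence $v\in\Pre_{\bar p}(Z_{\ell+1})$, and $v\in\Pre_{\bar p}(Z_\ell)$ if $v\in B$. Since $X\cup Q$ is disjoint from $Z_\ell$, the second fact shows that $v\notin B\cap\Pre_p(X\cup Q)$. So $A^0_{p,B}(X,Q)$ is disjoint from $Z_{\ell+1}$. If $A^s_{p,B}(X,Q)$ is disjoint from $Z_{\ell+1}$, then the first fact shows that no such $v$ is added at stage $s+1$.

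(2) We have $X\cap Z_0=\varnothing$ because $X\subseteq M$. Now apply (1) with $0,1,\dots,\ell-1$ in place of $\ell$.
\end{proof}

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

(1) The truth of $\varphi$ does not depend on a finite prefix of the play. A play that follows a winning strategy of player $0$ therefore stays in $\Win$, and so avoids $W$. From $\Pre_1(W)$, player $1$ can force a visit to $W$, so this set is disjoint from $\Win$.

From $D$, player $1$ goes through the indices $j$ cyclically. For the current $j$, he forces the play down the chain $A^s_j(D,W)$ until it is in $A^0_j(D,W)$. If it is not in $W$ by then, it is in $B_j$. He then forces the next state into $D\cup W$ and passes to the next index. The play either reaches $W$ or, by \textbf{(V)}, violates $\varphi$. Hence $D\cap\Win=\varnothing$.

(2) Let $Z=V\setminus W$ and fix $i$. Put $X_0=Z\cap M_i$. If $X_\ell\neq\varnothing$, it is not a $1$-dominion with exit $W$. We can thus choose $j$ such that
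\[
X_{\ell+1}=X_\ell\cap A_j(X_\ell,W)
\]
is a proper subset of $X_\ell$. If $X_\ell=\varnothing$, put $X_{\ell+1}=\varnothing$. Let $Z_\ell=Z\setminus X_\ell$, so that $Z_0=Z\setminus M_i$ and $Z_n=Z$.

Let $v\in X_\ell\setminus X_{\ell+1}$. Then $v\notin\Pre_1(A_j(X_\ell,W))$, and $A_j(X_\ell,W)=V\setminus Z_{\ell+1}$. Hence $v\in\Pre_0(Z_{\ell+1})$. If $v\in B_j$, then also $v\notin\Pre_1(X_\ell\cup W)$, that is, $v\in\Pre_0(Z_\ell)$. This proves \eqref{eq:layer}.

At a state of $M_i$ that lies in $Z_{\ell+1}\setminus Z_\ell$, player $0$ moves into $Z_\ell$ if possible, and into $Z_{\ell+1}$ otherwise. Outside the modes she moves into $Z$. Since $Z\subseteq\Pre_0(Z)$, this is possible and every play from $Z$ stays in $Z$. Suppose that such a play eventually stays in $M_i$. From then on its layer never increases, so it eventually stays in one set $Z_{\ell+1}\setminus Z_\ell$. It then visits no state of $\Pre_0(Z_\ell)$, and by \eqref{eq:layer} it avoids some $B_j$. By \textbf{(V)}, every play from $Z$ satisfies $\varphi$. \qed

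\section{Proof of Lemma \ref{lem:parallel}}\label{app:parallel}

\subsection*{The edge-set model}
Partition the edges $(u,w)$ with $u\in L$ into three sets. In $E^>$, the state $w$ is in $W$, or is in the zone of $u$ and has a higher rank. In $E^=$, it is in the cell of $u$. The remaining edges form $E^<$. These sets are built in $\tO(1)$ steps by bitwise comparison, from $E$ and the products $K\times V$ and $V\times K$, where $K$ ranges over $L$, $W$ and the bit sets of the rank and the zone index. Let $\pre^>$, $\pre^=$, $\pre^<$ be their predecessor operators. Let $F(X)$ consist of the live states in
\[
\Bigl(V_p\cap\bigl(\pre^>(V)\cup\pre^=(X)\bigr)\Bigr)\cup\Bigl(V_{\bar p}\setminus\bigl(\pre^<(V)\cup\pre^=(V\setminus X)\bigr)\Bigr).
\]
Then $C\cap F(X)=C\cap\Pre_p(Y)$, which gives \eqref{eq:upper} and \eqref{eq:lower}.

\subsection*{The state-set model}
For a state $v$, let $N(v)$ consist of the predecessors of $v$ in $V_p$ and, if $v\in V_{\bar p}$, also of the successors of $v$. Given a labeling $\lambda$ of the states by integers, call $v$ \emph{light} if $\lambda$ takes at most $k+1$ values on $N(v)$. Let $\Eq(u)$ be the set of successors of $u$ that have the same label as $u$.

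\begin{lemma}\label{lem:primes}
Let $\lambda$ be a stored labeling with $O(\log n)$ bits. After $\tO(k^2)$ steps of preparation, one can evaluate in $\tO(k)$ steps a map $P:2^V\to2^V$ with the following properties. Both tasks use $O(\log n)$ registers.
\begin{enumerate}
\item Let $u\in V_p$. If $u\in P(X)$, then $\Eq(u)\cap X\ne\varnothing$. If $\Eq(u)\cap X$ contains a light state, then $u\in P(X)$.
\item Let $u\in V_{\bar p}$. If $u\in P(X)$, then $\Eq(u)\subseteq X$. The converse holds if $u$ is light.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the labels have $b$ bits, and let $\Pi$ be the set of the first $2(k+1)b$ primes. By Chebyshev's estimate they have size $\tO(k)$. We do not store $\Pi$, but enumerate it by trial division, in $\tO(k^2)$ steps per pass.

Call $q\in\Pi$ \emph{good} for $v$ if every $w\in N(v)$ with $\lambda(w)\equiv\lambda(v)\pmod q$ has $\lambda(w)=\lambda(v)$. Let $\Gamma_q$ be the set of states for which $q$ is good. A \emph{$q$-class} is the set of states whose label has a given residue modulo $q$. The complement of $\Gamma_q$ is the union of the sets
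\[
K'\cap\Bigl(\post(K''\cap V_p)\cup\bigl(V_{\bar p}\cap\pre(K'')\bigr)\Bigr),
\]
where $(K',K'')$ ranges over the splittings of a $q$-class by one bit of the label, taken in both orders. So $\Gamma_q$ is computed in $\tO(k)$ steps.

A nonzero difference of two labels has at most $b$ prime divisors. For a light state, at least half of the primes in $\Pi$ are therefore good. One pass over $\Pi$, with a pointwise counter, computes the set $\Lambda$ of all states with this property. By averaging, every $\Lambda'\subseteq\Lambda$ admits a prime $q\in\Pi$ with $|\Gamma_q\cap\Lambda'|\ge|\Lambda'|/2$, and one pass finds it. Apply this repeatedly to the part of $\Lambda$ not yet covered. In $\tO(k^2)$ steps we obtain a set $\Pi'$ of at most $1+\log_2n$ primes that contains a good prime for every light state. We store these primes and their sets $\Gamma_q$.

Let $P(X)$ be the union, over all $q\in\Pi'$ and all $q$-classes $K$, of the sets
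\[
K\cap\Bigl(\bigl(V_p\cap\pre(K\cap\Gamma_q\cap X)\bigr)\cup\bigl(V_{\bar p}\setminus\pre(K\setminus X)\bigr)\Bigr).
\]
This takes $\tO(k)$ steps.

If $u\in K\cap V_p$ has a successor $w\in K\cap\Gamma_q\cap X$, then $u\in N(w)$, and so $\lambda(u)=\lambda(w)$. Conversely, a light state $w\in\Eq(u)\cap X$ is such a successor for any $q\in\Pi'$ that is good for $w$. This proves (1). For $u\in K\cap V_{\bar p}$, the set of successors of $u$ in $K$ contains $\Eq(u)$, and it equals $\Eq(u)$ if $q$ is good for $u$. This proves (2).
\end{proof}

Now write the ranks with $b$ bits. For $1\le s\le b$, let $I_s$ be the set of states whose $s$th most significant bit is $1$. For $0\le s\le b$, define
\[
\lambda_s(v)=\begin{cases}2^si+\lfloor\rho(v)/2^{b-s}\rfloor&\text{if }v\in L\cap M_i,\\0&\text{if }v\notin L.\end{cases}
\]
A live state shares its label exactly with the live states of its zone whose ranks begin with the same $s$ bits. Let $P_s$ be the map of Lemma~\ref{lem:primes} for $\lambda_s$.

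Let $J$ be the set of live states all of whose successors lie in $W$ or in their own zone. It is obtained by removing from $L$ the sets $K'\cap\pre(K''\setminus W)$, where $(K',K'')$ ranges over the splittings of $V$ by one bit of the zone index, in both orders. The preparation computes
\begin{align*}
J^>&=\pre(W)\cup\bigcup_{s=1}^b\bigl(P_{s-1}(I_s)\setminus I_s\bigr),&
J^\ge&=J\cap\bigcap_{s=1}^b\bigl(P_{s-1}(I_s)\cup(V\setminus I_s)\bigr).
\end{align*}
It discards the data for each $P_{s-1}$ after use, and then prepares $P_b$. We define
\[
F(X)=L\cap\Bigl(\bigl(V_p\cap(J^>\cup P_b(X))\bigr)\cup\bigl(V_{\bar p}\cap J^\ge\cap P_b(X)\bigr)\Bigr).
\]
The bounds on steps and registers follow from Lemma~\ref{lem:primes}.

To prove \eqref{eq:upper}, let $u\in C\cap F(X)$, where $C=C_{i,\ell}$. Suppose that $u\in V_p$. If $u\in J^>$, then $u$ has a successor in $W$, or one of higher rank in $M_i$. If $u\in P_b(X)$, it has a successor in $X\cap C$. Suppose next that $u\in V_{\bar p}$. Its successors outside $W$ lie in $M_i$, since $u\in J$. None of them has a lower rank: at the first differing bit $s$ we would have $u\in I_s\setminus P_{s-1}(I_s)$, contrary to $u\in J^\ge$. Those in $C$ lie in $X$, since $u\in P_b(X)$. In both cases $u\in\Pre_p(Y)$.

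To prove \eqref{eq:lower}, let $D$ be a small dominion. As $D\subseteq\Pre_p(D\cup W)$, every $v\in D$ satisfies
\[
N(v)\subseteq W\cup D\cup(V_p\cap\pre(D)).
\]
By \eqref{eq:small}, $N(v)$ has at most $k$ live states, so $v$ is light for every $\lambda_s$. Let $u$ belong to the right-hand side of \eqref{eq:lower}.

If $u\in V_p$, it has a successor $w\in Y\cap(D\cup W)$. If $w\in W$, then $u\in J^>$. Otherwise $w$ is light and live. If it has a higher rank than $u$, then $u\in P_{s-1}(I_s)\setminus I_s$ for the first differing bit $s$. If not, then $w\in X\cap C$ and $u\in P_b(X)$.

If $u\in V_{\bar p}$, then $u$ is light and all its successors are in $Y$. Hence $u\in J$. If $u\in I_s$, every successor with the same label under $\lambda_{s-1}$ has rank at least $\rho(u)$ and so lies in $I_s$. Thus $u\in P_{s-1}(I_s)$. Finally, the successors of $u$ in $C$ lie in $X$, so $u\in P_b(X)$. In all cases $u\in F(X)$. \qed

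\section{Proof of Theorem \ref{thm:table}}\label{app:table}

Ranks never decrease, a round changes them only inside the zones, and $c\le\rho$ holds throughout.

\subsection*{Part (1)}
Let $(Z^i_\ell)_\ell$ be the layering over $M_i$. We show that at all times
\begin{equation}\label{eq:inv}
W\cap Z=\varnothing,\qquad\text{and}\qquad v\notin Z^i_{k\rho(v)}\ \text{ for all $i$ and all }v\in M_i.
\end{equation}
This implies $Q_{i,\ell}\cap Z^i_{k\ell}=\varnothing$ for all $\ell\le H$. It holds initially, and insertions preserve it. Since $Z^i_{kH}=Z$, it suffices to check the second condition of \eqref{eq:inv} when a round raises a rank.

Consider a sweep and a cell $C=C_{i,\ell}$. We claim that after $s\le k$ repetitions, $X\cap C$ is disjoint from $Z^i_{k\ell+s}$. For $s=0$ this is \eqref{eq:inv}. Suppose that it holds for some $s<k$. By \eqref{eq:upper} and induction on the updates, the next repetition produces sets with
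\[
Y_B\cap C\subseteq A_{p,B}(X\cap C,\,Q_{i,\ell+1}).
\]
The set $Q_{i,\ell+1}$ is disjoint from $Z^i_{k\ell+k}$, which contains $Z^i_{k\ell+s+1}$. Lemma~\ref{lem:barrier}(1) now gives the claim for $s+1$. So the states raised to rank $\ell+1$ lie outside $Z^i_{k(\ell+1)}$.

A jump gives rank $h$ to a dominion in $M_i$ with exit $Q_{i,h}$. By Lemma~\ref{lem:barrier}(2), this dominion is disjoint from $Z^i_{kh}$.

\subsection*{Part (2)}
Let $D\subseteq M_i$ be nonempty. The set $W$ only grows, so by Lemma~\ref{lem:mono}(2), $D\setminus W$ is a small dominion at all later times. We first prove two claims.

\smallskip
\emph{Claim 1. If the least rank in $D$ is $\ell<H$ before a sweep, then it is at least $\ell+1$ afterwards.}

Put $D'=D\cap C_{i,\ell}$ and $Q'=W\cup(D\setminus D')$. Then $Q'\subseteq Q_{i,\ell+1}$, and $D'$ is a dominion with exit $Q'$ by Lemma~\ref{lem:mono}(2). Applying \eqref{eq:lower} to $D\setminus W$ gives
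\[
D'\cap\Pre_p\bigl(Q'\cup(X'\cap D')\bigr)\subseteq F(X')\qquad\text{for all }X'\subseteq V.
\]
Suppose that $D'\subseteq X$ at the start of a repetition. By this inclusion and induction on $s$, after $s$ updates we have $Y_B\supseteq D'\cap A^s_{p,B}(D',Q')$. For $s=\delta$ the right-hand side is $D'$. For $p=1$ this is because $|D'|\le k$, and for $p=0$ it is because $D'\subseteq A^0_{0,V}(D',Q')$. So $D'$ survives all repetitions, and its rank is raised.

\smallskip
\emph{Claim 2. Let $\ell$ be the least rank in $D\setminus S$ after a selection, with $\ell=H$ if $D\subseteq S$. After the jumps, all ranks in $D$ are at least $\ell$.}

Follow the branch of calls $\Jump_i(X,\alpha,\beta)$ with $\ell\in[\alpha,\beta]$. We show that at the start of each of them, all ranks in $D\setminus X$ are at least $\ell$. This holds for the first call. (If there is no call, then $D\cap S=\varnothing$ and the claim is trivial.)

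If $h>\ell$, the branch continues with $X^-$, and the states of $X^+$ have rank above $\ell$. If $h\le\ell$, then $D\setminus Q_{i,h}\subseteq X\setminus Q_{i,h}$. By Lemma~\ref{lem:mono}(2), $D\setminus Q_{i,h}$ is a dominion with exit $Q_{i,h}$. It has at most $k$ states, so the solver returns all of them. Hence $D\cap X\subseteq X^+$, and the branch continues with $X^+$. At the end of the branch, $X$ is empty or all its states have rank $\ell$. This proves the claim.

\smallskip
Suppose now that $D\not\subseteq W$ after $|D|$ rounds, numbered $1,\dots,|D|$. Let $\mu_r<H$ be the least rank in $D$ at the start of round $r$. By Claim~1, the sequence $\mu_r$ is strictly increasing. Let $D_r$ be the set of states of $D$ that had rank $\mu_{r'}$ or $H$ at the start of some round $r'\le r$. Then $\varnothing\ne D_1\subseteq D_2\subseteq\cdots$.

Every $v\in D_r$ that is live at the selection of round $r$ is selected. Indeed, $v$ had rank $\mu_{r'}$ at the start of some round $r'\le r$, and then $c(v)\le\mu_{r'}$. The counter grows by at most $1$ per round. Just before the selection of round $r$ we therefore have
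\[
c(v)\le\mu_{r'}+(r-r')\le\mu_r<\rho(v),
\]
where the last inequality is Claim~1.

Since $D\not\subseteq W$ at the end of round $r$, the number $\ell$ of Claim~2 is less than $H$. Choose $v_r\in D\setminus S$ of rank $\ell$. It is live and not selected, so $v_r\notin D_r$. The jumps do not change its rank, so by Claim~2 it has the least rank in $D$ at the end of the round. Subsequent insertions either give it rank $H$ or leave it with the least rank. Hence $v_r\in D_{r+1}$ if $r<|D|$. It follows that $|D_r|\ge r$ for all $r\le|D|$. Thus $D_{|D|}=D$, which contradicts $v_{|D|}\notin D_{|D|}$.

\subsection*{Part (3) and the memory}
A sweep prepares $F$ once and evaluates it $k(\delta+1)$ times for each $B\in\cB_p$. Since $2\eta\le1+\eta$, Lemma~\ref{lem:parallel} gives the stated costs. A selection takes $\tO(1)$ steps.

The zones that meet $S$ are found in $\tO(1)$ steps each, by repeatedly taking the least zone index on the unprocessed part of $S$. The recursion of $\Jump$ has depth $O(\log n)$, and the arguments $X$ at any one depth are disjoint subsets of $S$. Hence \textbf{(R3)} takes $O(1)+\tO(\sigma|S|)$ steps. Because $c\le\rho\le H\le2R/k$, the sizes $|S|$ sum to at most $\frac{2R}k\sum_i|M_i|$ over all rounds.

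The sets $Y_B$ can be intersected one at a time, and each level of the recursion keeps $O(1)$ registers. The table thus uses $O(\log n)$ registers. \qed

\section{Proof of Proposition \ref{prop:solve}}\label{app:solve}

Replacing $d$ by $\min(d,|X|)$ does not change the specification, and gives $1\le k\le d\le|X|$.

\subsection*{Correctness}
By the test in \textbf{(S3)}, the returned set is a $1$-dominion with exit $Q$. Let $D^*\subseteq X$ be a $1$-dominion with exit $Q$ and $|D^*|\le d$. We show that $D^*\subseteq U$ throughout.

Intersecting $U$ with $\Pre_1(U\cup Q)$ preserves this, because $D^*\subseteq\Pre_1(D^*\cup Q)$. So does intersecting it with $A_j^d(U_0,Q)$, which contains $A^d_j(D^*,Q)=D^*\cup Q$ by Lemma~\ref{lem:mono}(1). For the rounds of table $j$, put $Z=D^*\cup Q$ and $Z_\ell=A_j^\ell(D^*,Q)$. Then
\[
Z_0=Q\cup(D^*\cap B_j)=Z\setminus(X\setminus B_j),\qquad Z_d=Z,\qquad Z_{\ell+1}\setminus Z_\ell\subseteq\Pre_1(Z_\ell).
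\]
This is a layering of height $d$ against player $0$ over the zone of table $j$. As long as $D^*\subseteq U$, no state of $Z$ is inserted. By Theorem~\ref{thm:table}(1), the set $W$ of the table then stays disjoint from $D^*$.

\subsection*{Progress}
We claim that a phase that executes \textbf{(S3)} without returning ends with $|U_0\setminus U|\ge k$. Let $j$ be the chosen index, and write $A^s=A^s_j(U_0,Q)$. If $A^{2d}\ne A^{2d-1}$, the chain grows strictly up to stage $2d$. Then $|U_0\setminus A^d|\ge d\ge k$, and the claim holds.

Otherwise $A^{2d}$ is the limit of the chain. Put $D=U_0\setminus A^{2d}$, which is nonempty, and $W_0=V\setminus(U_0\cup Q)$. No state of $D$ lies in $\Pre_1(A^{2d})$, so $D\subseteq\Pre_0(D\cup W_0)$. By \textbf{(S1)}, $U_0\cap B_j\subseteq A^0$, so $D\cap B_j=\varnothing$. Hence $D$ is a $0$-dominion with exit $W_0$, contained in the zone of table $j$.

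The set $W$ of a table never meets $Q$, and it is removed from $U$ after each round. At the start of the first round of this phase, table $j$ therefore had $W=W_0$ and $L=U_0\setminus B_j$. If $D$ had been small at that time, then by Theorem~\ref{thm:table}(2) the phase would have ended in \textbf{(S2)} at some $r\le|D|\le k$. Therefore
\[
\bigl|D\cup(U_0\cap V_0\cap\pre(D))\bigr|>k.
\]
After the first assignment of \textbf{(S3)}, $U$ is disjoint from $D$. After the second it is also disjoint from $V_0\cap\pre(D)$. This proves the claim.

\subsection*{Cost}
Every phase but the last removes at least as many states as it has iterations in \textbf{(S2)}. So the procedure terminates, after at most $|X|+k\le2|X|$ such iterations. Step \textbf{(S1)} takes $O(|X|)$ steps in total. Step \textbf{(S3)} is executed at most $|X|/k+1\le2|X|/k$ times, at $O(td)$ steps each. Adding the cost of the $t$ tables from Theorem~\ref{thm:table}(3), we get
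\[
\tO\bigl(t|X|(k^{1+\eta}+d/k)\bigr)=\tO\bigl(t|X|d^{1-\gamma}\bigr)
\]
steps, because $(1+\eta)\gamma=1-\gamma$. The tables use $O(t\log n)$ registers. \qed

\section{Proof of Theorem \ref{thm:gr1}}\label{app:gr1}

\subsection*{GR(1) games}
Lemma~\ref{lem:decomp} remains true. Given \textbf{(V)}, its proof uses the disjointness of the sets $M_i$ only to define the strategy of player $0$. She now keeps an index $i$. While the play is in $M_i$, she follows the layering over $M_i$. At a state of $Z\setminus M_i$, she keeps the play in $Z$ and advances $i$ cyclically. If $i$ advances infinitely often, all guarantees hold. Otherwise the play eventually avoids some $B_j$, as in Appendix~\ref{app:decomp}.

Run \textbf{Fast-MT} with $m$ tables, the $i$th having the single zone $M_i$, and with a common set $W$ that receives the insertions of \textbf{(M1)} and \textbf{(M3)}. An iteration of \textbf{(M2)} inserts $W$ into each table, runs one round of each, and then adds to $W$ the states of rank $H$ in any table. The proofs of correctness and of \eqref{eq:gain} are unchanged. Each table runs at most $2n$ rounds, and $\sum_i|M_i|\le mn$. So every term in the cost is multiplied by at most $m$. The memory holds $m$ tables and one call of $\Solve$.

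\subsection*{Generalized B\"uchi games}
Exchange the players, so that player $1$ wants to visit every $B_j$ infinitely often. We claim that he wins exactly on $U=\Solve(V,\varnothing,n)$. He wins on $U$ by the strategy of Appendix~\ref{app:decomp}, part (1).

For the converse, run the construction of Appendix~\ref{app:decomp}, part (2), with $W=\varnothing$ and $X_0=V$. Stop at the first $X_R$ that is a $1$-dominion with exit $\varnothing$, possibly empty. The same computation shows that the sets $V\setminus X_\ell$, for $\ell\le R$, form a layering of $V\setminus X_R$ over $V$. By following it, player $0$ eventually avoids some $B_j$ from every state outside $X_R$. Since $X_R\subseteq U$, the claim follows. By Proposition~\ref{prop:solve}, the call takes $\tO(tn^{2-\gamma})$ steps and $O(t\log n)$ registers. \qed

\end{document}
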